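# Exact Curvature Capacities of $\mathbb{SL}(n)$: Maximal Coupled Mixed Curvature for Every $p\neq2$ and a Riemannian Obstruction at $p=2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The space $\mathbb{SL}_p(n)$ is the special linear group with its left invariant Schatten-$p$ Finsler structure. Li, Mukuta, Yang, Ye and Harada proved that its mixed-curvature and curvature-coupling capacities lie between $\binom{n-1}{2}$ and the dimensional bound $\lfloor (n^2-2)/2\rfloor$. We determine both capacities for all $n\ge2$ and $1<p<\infty$. They always coincide. Their common value is $\lfloor (n^2-2)/2\rfloor$ when $p\ne2$ and $\binom n2$ when $p=2$. The obstruction at $p=2$ applies to every left invariant Riemannian metric that is invariant under orthogonal conjugation. Thus, for $n\geq4$, a Schatten geometry has maximal capacity exactly when it is not Riemannian.

## 1 Introduction

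The curvature of a latent space influences which structures it represents well. Negative curvature suits hierarchies and positive curvature suits cycles, which motivates products of constant-curvature spaces (Gu et al., 2019). In a product, however, the two signs belong to different factors and do not interact.

Li et al. (2026) proposed $\mathbb{SL}_p(n)$ as a single space in which they do interact. They showed that all three signs of flag curvature occur around a common flagpole, and introduced two capacities that count coexisting and interacting curvature modes. Their Corollary 2.3 states
$$
\binom{n-1}{2}\le \mathcal C^{\rm cpl}_{\mathbb{SL}}(n,p)\le \mathcal C^{\rm mix}_{\mathbb{SL}}(n,p)\le \mathcal C_{\max}(n):=\Big\lfloor\frac{n^2-2}{2}\Big\rfloor. \tag{1}
$$
Their rootwise curvature formula also gives $\mathcal C^{\rm mix}_{\mathbb{SL}}\ge\binom n2$ directly. We know of no stronger bounds.

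These results have two limitations. First, the gap in (1) grows linearly in $n$. The diagonal flagpoles used there cannot close it, because each has at least $n-2$ flat transverse directions. Second, the bounds do not depend on $p$, so they do not show whether the Finsler structure adds capacity. This leads to our question: *is the upper bound attained, and does the answer depend on $p$?*

We prove that
$$
\mathcal C^{\rm cpl}_{\mathbb{SL}}(n,p)=\mathcal C^{\rm mix}_{\mathbb{SL}}(n,p)=
\begin{cases}\lfloor (n^2-2)/2\rfloor,& p\ne2,\\[2pt] n(n-1)/2,& p=2.\end{cases} \tag{2}
$$
For $p\neq2$, we perturb a diagonal flagpole. Its flat directions acquire curvature at fourth order, and the trace constraint allows us to prescribe the signs. For $p=2$, a difference-of-squares identity bounds the number of negative modes at every flagpole. Appendix A discusses related work, and Appendix B contains the proofs.

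## 2 The $\mathbb{SL}$ Space

### 2.1 Structures of $\mathbb{SL}$ Space

For $1<p<\infty$, the space $\mathbb{SL}_p(n)$ is $\mathrm{SL}(n,\mathbb R)$ with the tangent norm
$$F_p(B,V)=\|B^{-1}V\|_{S_p},$$
where $\|\cdot\|_{S_p}$ is the $\ell^p$ norm of the singular values. A flagpole $Y\in T_B\mathrm{SL}(n)$ is *regular* if it has full rank.

At a regular flagpole, let $g_Y$ be the fundamental tensor, $\mathcal R^Y$ the Chern curvature, and $R_YU=\mathcal R^Y(U,Y)Y$ the Jacobi operator. This operator is $g_Y$-self-adjoint and annihilates $Y$. The flag curvature of $\operatorname{span}\{Y,U\}$ has the sign of $g_Y(R_YU,U)$. Write $E_+(Y)$ and $E_-(Y)$ for the sums of the positive and negative eigenspaces of $R_Y$.

**Definition 2.1 (Capacities; Li et al., 2026).** The uncoupled subspaces are
$$\mathcal N_\pm(Y)=\{U\in E_\pm(Y):\ \mathcal R^Y(U,V)=0\text{ for all }V\in E_\mp(Y)\}.$$
Set
$$\mathcal C_{\rm mix}(Y)=\min_\pm\dim E_\pm(Y),\qquad \mathcal C_{\rm cpl}(Y)=\min_\pm\big(\dim E_\pm(Y)-\dim\mathcal N_\pm(Y)\big).$$
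Maximizing over regular flagpoles and then minimizing over base points defines $\mathcal C^{\rm mix}_{\mathbb{SL}}(n,p)$ and $\mathcal C^{\rm cpl}_{\mathbb{SL}}(n,p)$.

The upper bound in (1) follows from $\dim E_++\dim E_-\le n^2-2$.

### 2.2 Exact Coupled Mixed Curvature

**Theorem 2.2 (Nondegenerate, fully coupled mixed curvature).** *Let $n\ge4$ and $p\in(1,\infty)\setminus\{2\}$. Let $r_+,r_-\ge1$ be integers with $r_++r_-=n-2$. At every point of $\mathbb{SL}_p(n)$ there is a nonempty open set of regular flagpoles $Y$ such that*
$$\dim E_\pm(Y)=\binom n2+r_\pm,\qquad \mathcal N_+(Y)=\mathcal N_-(Y)=\{0\}.$$

*Proof.* See Appendices B.3–B.6. ∎

At these flagpoles, $\ker R_Y=\mathbb RY$, and every curvature mode interacts with one of the opposite sign.

We next turn to Riemannian metrics. For $b>0$, let $g^b$ be the left invariant metric given on $\mathfrak{sl}(n)$ by
$$g^b(U,U)=\|U_{\rm sym}\|_{S_2}^2+b\|U_{\rm skew}\|_{S_2}^2.$$
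Up to scale, these are all the left invariant Riemannian metrics preserved by conjugation with $\mathrm O(n)$. The case $b=1$ is $\mathbb{SL}_2(n)$.

**Theorem 2.3 (Riemannian obstruction).** *For every $n\ge2$, every $b>0$ and every flagpole $Y$ of $(\mathrm{SL}(n),g^b)$,*
$$\dim E_-(Y)\le\binom n2.$$

*Proof.* See Appendix B.2. ∎

**Corollary 2.4 (Exact capacities).** *Formula (2) holds for every $n\ge2$ and every $p\in(1,\infty)$.*

*Proof.* See Appendix B.6. ∎

Table 1 lists some values, including the sizes $n=4,8,12$ used in the main experiments of Li et al.

**Table 1.** The earlier bound and the exact value of both capacities.

| $n$ | 2 | 3 | 4 | 8 | 12 |
|---|---|---|---|---|---|
| Lower bound in (1) | 0 | 1 | 3 | 21 | 55 |
| Exact value, $p=2$ | 1 | 3 | 6 | 28 | 66 |
| Exact value, $p\ne2$ | **1** | **3** | **7** | **31** | **71** |

## 3 Conclusion

For $p\ne2$, the space $\mathbb{SL}_p(n)$ has the largest mixed-curvature and coupling capacities possible in its dimension, for every $n$. At $p=2$, both capacities drop by exactly $\lfloor(n-2)/2\rfloor$. This measures what the Finsler structure contributes to curvature capacity.

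## References

- I. Adeboye, M. Wang, G. Wei. On the volume of orbifold quotients of symmetric spaces. arXiv:1808.05747, 2018.
- E. Andruchow, G. Larotonda, L. Recht, A. Varela. The left invariant metric in the general linear group. arXiv:1109.0520, 2011.
- D. Bao, S.-S. Chern, Z. Shen. *An Introduction to Riemann–Finsler Geometry*. Springer, 2000.
- A. Gu, F. Sala, B. Gunel, C. Ré. Learning mixed-curvature representations in product spaces. ICLR, 2019.
- L. Huang. On the fundamental equations of homogeneous Finsler spaces. *Differential Geom. Appl.* 40, 2015.
- X. Li, Y. Mukuta, X. Yang, Y. Ye, T. Harada. $\mathbb{SL}(n)$ representation learning: an intrinsic mixed-curvature space with higher curvature capacities and deeper order-aware composition. arXiv:2609.15083, 2026.
- R. Martin, P. Neff. Minimal geodesics on GL(n) for left-invariant, right-O(n)-invariant Riemannian metrics. arXiv:1409.7849, 2014.
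- Z. Shen. *Differential Geometry of Spray and Finsler Spaces*. Kluwer, 2001.
- M. Xu. Left invariant spray structure on a Lie group. *J. Lie Theory* 32, 121–138, 2022. Numbering follows arXiv:2103.08901.
- W. Ziller. The Jacobi equation on naturally reductive compact Riemannian homogeneous spaces. *Comment. Math. Helv.* 52, 1977.

# Appendix

## A Related Work and Discussion

### A.1 Related Work

**Curvature capacities.** The closest work is Li et al. (2026). We use their definitions and their curvature formula at diagonal flagpoles. Our coupling proof also borrows two of their devices: separating root blocks by sign conjugation, and choosing a generic flagpole by analyticity. They work within single root blocks whose two diagonal entries have the same sign. We use interactions between blocks, which reach all roots and also the diagonal directions.

**Invariant metrics on Lie groups.** The connection and curvature formulas for left invariant Finsler metrics are due to Huang (2015), and we use the presentation of Xu (2022). Andruchow et al. (2011) studied Schatten geodesics on the general linear group for even $p$. They observed that the skew part of the momentum is conserved, and solved the case $p=2$. Martin and Neff (2014) treat geodesics of metrics of the type $g^b$. Adeboye et al. (2018) give curvature formulas and upper bounds for the canonical metric of a semisimple group. Writing the Jacobi equation with constant coefficients along a homogeneous geodesic, as in Lemma B.1, is classical; see Ziller (1977).

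### A.2 Discussion and Limitations

The capacities count signs and ignore magnitudes. The $n-2$ additional eigenvalues in our construction are small, and we do not estimate the size of the open set in Theorem 2.2. We make no claim about their effect on learned representations.

## B Proofs of the Theoretical Results

### B.1 Preliminaries

Left translations are isometries, so we work in $\mathfrak g=\mathfrak{sl}(n)$, with $\langle U,V\rangle=\operatorname{tr}(U^\top V)$.

**Matrix directions.** Write $\mathfrak g=\mathfrak a\oplus\mathfrak s\oplus\mathfrak k$ for the diagonal, off-diagonal symmetric, and skew parts. Put
$$S_{ij}=(E_{ij}+E_{ji})/\sqrt2,\qquad A_{ij}=(E_{ij}-E_{ji})/\sqrt2.$$
An *edge* $e=ij$ is a pair of distinct indices. Sums over edges use one orientation of each pair.

Call $x=\operatorname{diag}(x_i)\in\mathfrak a$ *admissible* if its entries are nonzero and distinct. Set $u_i=x_i|x_i|^{p-2}$ and
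$$
d_e=x_i-x_j,\quad \delta_e=u_i-u_j,\quad s_e=\frac{\delta_e}{d_e},\quad a_e=\frac{u_i+u_j}{x_i+x_j},\quad m_e=\frac{a_e}{s_e},\quad \omega_e=\frac1{a_e}+\frac1{s_e}.
$$
The divided differences $s_e,a_e$ extend to positive analytic functions on $\{x_ix_j\neq0\}$. We have $[x,A_e]=d_eS_e$ and $[x,S_e]=d_eA_e$.

**The Schatten energy.** Let $L(X)=\frac1p\|X\|_{S_p}^p$ on $\mathfrak g$. It is analytic at full rank matrices. Let $\mu=\nabla L(X)\in\mathfrak g$ and $G=G_X=D^2L(X)$, viewed as a form or as an operator. With $F=\|X\|_{S_p}$,
$$G_X=F^{p-2}\big(g_X+(p-2)F^{-2}g_X(X,\cdot)\otimes g_X(X,\cdot)\big).$$
Hence $G$ is positive definite and parallel along geodesics, and $G_X(R_XU,V)=F^{p-2}g_X(R_XU,V)$. We may therefore count signs using $G$.

Let $x$ be admissible. By Li et al. (2026, Proposition D.1 and its proof), $G_x$ preserves $\mathfrak a$, $G_xS_e=s_eS_e$, $G_xA_e=a_eA_e$, and
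$$
R_xA_e=\tfrac14d_e^2m_eA_e,\qquad R_xS_e=-\tfrac14d_e^2(4+3m_e)S_e. \tag{3}
$$

**Geodesics and curvature.** The following formulas hold for left invariant Finsler metrics (Huang, 2015; Xu, 2022, Theorem D, Lemma 3.2, Corollary 4.1 and Remark 4.2). They are local in the flagpole, so they apply on the regular set.

The left trivialized velocity of a geodesic satisfies
$$
\dot X=-\eta(X),\qquad G_X\eta(X)=-[X^\top,\mu],\qquad\text{that is,}\quad \dot\mu=[X^\top,\mu]. \tag{4}
$$
The connection operator and the covariant derivative along the geodesic are
$$N_X=\tfrac12(D\eta_X-\operatorname{ad}_X),\qquad \mathcal D=\tfrac d{dt}+\operatorname{ad}_X+N_X.$$
The curvature formula $R_X=D_\eta N-N_X^2+[N_X,\operatorname{ad}_X]$ can be written as
$$
\mathcal D^2+R_X=\big(\tfrac d{dt}+D\eta_X\big)\big(\tfrac d{dt}+\operatorname{ad}_X\big). \tag{5}
$$

The vector $\mathcal R^X(U,V)X$ is the curvature of the nonlinear connection (Bao et al., 2000; Shen, 2001). In the left trivialization, the horizontal lift of a left invariant field $U$ has fibre component $-N_XU$. Bracketing two lifts gives
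$$
\mathcal R^X(U,V)X=\nabla_U(N_XV)-\nabla_V(N_XU)-N_X[U,V], \tag{6}
$$
where $\nabla_UZ:=\frac12D^2\eta_X(U,Z)+\frac12[U,Z]$. We also use the standard identity
$$
3\mathcal R^X(U,V)X=(D_VR)U-(D_UR)V, \tag{7}
$$
in which the derivatives are taken in the flagpole.

By (4), $\eta$ vanishes on symmetric matrices, and
$$
\eta(x+yA_e)=-(1+m_e)d_e\,y\,S_e+O(y^2). \tag{8}
$$
Consequently $R_x\mathfrak a=0$ and
$$
N_x\mathfrak a=0,\qquad N_xS_e=-\tfrac12d_eA_e,\qquad N_xA_e=-\tfrac12d_e(2+m_e)S_e. \tag{9}
$$

**Symmetry and rotating frames.** All these objects are equivariant under conjugation by $\mathrm O(n)$. For $W\in\mathfrak k$ this gives $G_X[X,W]=[\mu,W]$ and $\langle\mu,[X,W]\rangle=0$. In particular, $[X^\top,\mu]$ is symmetric. Conjugation by a diagonal sign matrix $\Sigma$ fixes $x$ and multiplies $A_{ij}$ and $S_{ij}$ by $\Sigma_i\Sigma_j$.

For a curve $P(t)\in\mathrm{SO}(n)$, we may replace each field $V$ by $PVP^{-1}$. In this *rotating frame*, $\frac d{dt}$ is replaced by $\frac d{dt}-\operatorname{ad}_\Omega$, where $\Omega=\dot PP^{-1}$.

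### B.2 Proof of the Riemannian Obstruction

The next lemma applies both to $F_p$ and to $g^b$.

**Lemma B.1 (Uniformly rotating velocities).** *Suppose $\eta(Y)=[\Omega,Y]$ with $\Omega\in\mathfrak k$. Put $\mathcal A=\operatorname{ad}_{Y-\Omega}$ and $\mathcal B=D\eta_Y-\operatorname{ad}_\Omega$. Then $\mathcal A+\mathcal B$ is $g_Y$-skew-adjoint, and*
$$R_Y=\mathcal B\mathcal A-\tfrac14(\mathcal A+\mathcal B)^2.$$

*Proof.* The geodesic with initial velocity $Y$ has $X(t)=e^{-t\Omega}Ye^{t\Omega}$. In the frame $P=e^{t\Omega}$, the fundamental tensor is constant and $\mathcal D=\frac d{dt}+\frac12(\mathcal A+\mathcal B)$. Since $\mathcal D$ is metric, $\mathcal A+\mathcal B$ is skew-adjoint. Now apply (5) to fields that are constant in this frame. ∎

**Proof of Theorem 2.3.** For $g^b$, the momentum is $\mu=Y_{\rm sym}+bY_{\mathfrak k}$. Equation (4) gives $\eta(Y)=[\Omega,Y]$ with $\Omega=(1+b)Y_{\mathfrak k}$. Thus
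$$\mathcal AU=[\mu^\top,U],\qquad \mathcal BU=(1+b)[U_{\mathfrak k},Y].$$
For $W\in\mathfrak k$,
$$g^b([W,Y],U)=\langle[W,\mu],U\rangle=-\langle W,[\mu^\top,U]\rangle.$$
Lemma B.1 therefore yields
$$
g^b(R_YU,U)=\tfrac14\|(\mathcal A+\mathcal B)U\|_{g^b}^2-(1+b)\big\|[\mu^\top,U]_{\mathfrak k}\big\|_{S_2}^2.
$$
So $U\mapsto[\mu^\top,U]_{\mathfrak k}$ is injective on $E_-(Y)$, and $\dim E_-(Y)\le\dim\mathfrak k=\binom n2$. ∎

### B.3 Fourth-Order Curvature of the Diagonal Directions

Fix an admissible $x$, and let $\nu=\nabla L(x)$. This is the traceless part of $\operatorname{diag}(u_i)$, so its entries are distinct.

**An adapted frame.** For small $K=\sum K_eA_e\in\mathfrak k$, the implicit function theorem gives a unique $\pi(K)\in\mathfrak a$ near $\nu$ such that $\pi(K)+K$ has the same spectrum as $\nu$. The map $\pi$ is analytic, and $\pi(K)=\nu+O(|K|^2)$. Let $X_K$ be the velocity with momentum $\pi(K)+K$.

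Equation (4) preserves the spectrum of $\mu$. Along a geodesic starting at $X_{K(0)}$, use the rotating frame with $P(0)=I$ that diagonalizes the symmetric part of $\mu$. In this frame the velocity is $X_{K(t)}$. The $\mathfrak k$- and $\mathfrak s$-components of (4) read
$$\dot K=[\Omega,K],\qquad [\pi,\Omega]=[X_K^\top,\pi+K]_{\mathfrak s}.$$
Thus $\Omega$ is an analytic function of $K$, and
$$
X_K=x+\sum_e\frac{K_e}{a_e}A_e+O(|K|^2),\qquad \Omega=\sum_e\omega_eK_eA_e+O(|K|^2). \tag{10}
$$

**Jacobi fields.** For $c\in\mathfrak a$, let $C[c]=\sum_ic_i\Pi_i$, where $\Pi_i$ is the spectral projection of $\mu^\top$ for its $i$-th eigenvalue. As a function of $\mu$, this is the gradient of $\sum_ic_i\nu_i(\mu)$, where $\nu_i(\mu)$ are the eigenvalues.

In the fixed frame, (4) gives $\dot C=[C,X]$, so $C[c]$ is a Jacobi field by (5). A constant $W\in\mathfrak k$ is also a Jacobi field, since right translation by $\mathrm{SO}(n)$ is isometric. In the adapted frame it satisfies $\dot W=[\Omega,W]$.

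**Lemma B.2 (Pairing identity).** *For Jacobi fields $J=C[c]+W$ and $\tilde J=C[\tilde c]+\tilde W$,*
$$2G(\mathcal DJ,\tilde J)=\tfrac d{dt}G(J,\tilde J)+\langle K,[W,\tilde W]\rangle.$$

*Proof.* Work in the fixed frame. Differentiating $G(\eta,V)=\langle\mu,[V,X]\rangle$ in a direction $U$ gives
$$2G(N_XU,V)=\langle\mu,[V,U]\rangle+G(U,[V,X])+G(V,[U,X])-D^3L(U,V,\eta).$$
Hence $G(N_XU,V)-G(U,N_XV)=\langle\mu,[V,U]\rangle$. We also have
$$\mathcal DJ=[X,W]+N_XJ,\qquad G([X,W],V)=\langle\mu,[W,V]\rangle,\qquad \langle\mu,[C[c],V]\rangle=0.$$
It follows that $G(\mathcal DJ,\tilde J)-G(J,\mathcal D\tilde J)=\langle\mu,[W,\tilde W]\rangle$. Only the skew part of $\mu$ contributes to this pairing. The claim follows because $G$ is parallel. ∎

**Notation for variations.** Given $c\in\mathfrak a$, put $\xi=G_xc$. Regard the edge quantities as functions of $\nu$. A prime denotes differentiation at $r=0$ along the line $\nu+r\xi$, so that $x'=c$. Define
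$$\sigma_e=\delta_e'/\delta_e,\qquad w_e=\omega_e\sigma_e+\omega_e'.$$
These are linear in $c$, while $\omega_e''$ is quadratic in $c$.

Introduce coordinates $v_e$ by $W=\sum_e(w_eK_e+v_e)A_e$. Write $O_k$ for an analytic function of $(K,v)$ vanishing to order at least $k$ at the origin. Since $\dot K$ and $\dot v$ are $O_2$, the time derivative of an $O_k$ term is $O_{k+1}$.

**Lemma B.3 (Low-order expansions).** *In the adapted frame, $J=C[c]+W$ satisfies*
$$
G(J,J)=G_x(c,c)+\sum_e\Big[\big(\omega_e\sigma_e^2-\tfrac12\omega_e''\big)K_e^2+2\sigma_eK_ev_e+a_ev_e^2\Big]+O_3, \tag{11}
$$
$$
\Psi:=(GJ)_{\mathfrak k}=\sum_e(\sigma_eK_e+a_ev_e)A_e+O_2, \tag{12}
$$
$$
\mathcal DJ=-\tfrac12\sum_em_ed_ev_eS_e+O_2. \tag{13}
$$

*Proof.* Sign conjugations exclude linear terms in (11), as well as quadratic terms involving two different edges. It therefore suffices to treat one edge $e=ij$. We drop its subscript and write $K=kA$.

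The subspace $\mathfrak a\oplus\mathbb RA$ is the common fixed space of the maps $X\mapsto\Sigma X\Sigma$ with $\Sigma_i=\Sigma_j$ and $X\mapsto\Sigma X^\top\Sigma$ with $\Sigma_i=-\Sigma_j$. These maps preserve $L$ and $\langle\cdot,\cdot\rangle$. So the subspace is preserved by $\nabla L$ and by its inverse $\nabla L^*$, where $L^*$ is the Legendre transform.

Use the spectrum $\nu$ and the coefficient $k$ as coordinates for $\mu=\pi+kA$ in this subspace. The eigenvalues of a $2\times2$ matrix give
$$\pi=\nu+\frac{k^2}{2\delta}(E_{ii}-E_{jj})+O(k^4).$$
Since $L^*$ is even in $k$,
$$
\mathcal H(\nu,k):=L^*(\mu)=L^*(\nu)+\frac{k^2d}{2\delta}+\frac{k^2}{2a}+O(k^4)=L^*(\nu)+\tfrac12\omega k^2+O(k^4).
$$
The chain rule gives
$$
X=\nabla L^*(\mu)=C[\nabla_\nu\mathcal H]+(\partial_k\mathcal H)A. \tag{14}
$$

Let $\Xi=C[\xi]^\top$, which commutes with $\mu$. Along the line $\mu+r\Xi$, the spectral projections are constant and the spectrum is $\nu+r\xi$. The traceless part of the $(i,j)$ block is therefore multiplied by $1+r\sigma$, and so is $k$. In particular $\langle\Xi,A\rangle=\sigma k$. Differentiating (14) along this line gives
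$$G^{-1}\Xi=C[c]+wkA+k^2\hat c+O(k^3),$$
where $\hat c=\frac12\nabla^2\omega\,\xi+\sigma\nabla\omega$. Thus
$$J=G^{-1}\Xi+vA-k^2\hat c+O_3,$$
which proves (12). Since $\langle\Xi,C[c]\rangle=\langle\xi,c\rangle$, it also gives
$$G(J,J)=\langle\xi,c\rangle+\big(\sigma w-\langle\xi,\hat c\rangle\big)k^2+2\sigma kv+av^2+O_3.$$
As $\langle\xi,\hat c\rangle=\frac12\omega''+\sigma\omega'$, this is (11).

For (13), put $y=k/a$. Differentiating $X=x+yA+O(k^2)$ along the same line shows that $J=c+\hat yA+O_2$, where
$$\hat y=\Big(\sigma-\frac{a'}a\Big)y+v=\Big(\frac{d'}d-\frac{m'}m\Big)y+v.$$
In the adapted frame, $\mathcal DJ=\dot J+[J,\Omega]+\frac12[X,J]+\frac12D\eta_XJ$, and $\dot J=O_2$. By (8) and (10), the other three terms are multiples of $S$ modulo $O_2$, with coefficients
$$(1+m)d'y,\qquad \tfrac12(d\hat y-d'y),\qquad -\tfrac12\big[((1+m)d)'y+(1+m)d\hat y\big].$$
Their sum is $-\frac12mdv$. ∎

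Now let $n\ge3$. Label the edges $23,31,12$ by $1,2,3$, respectively. Subscripts on $x,u,c$ continue to denote diagonal entries. Define
$$\Delta_3=\omega_2-\omega_1,\qquad \Lambda=\sum_{e=1}^3\Delta_ew_e,\qquad \beta_3=\omega_3(w_1-w_2)-\Lambda,$$
with $\Delta_1,\Delta_2,\beta_1,\beta_2$ given by cyclic permutation. Also put
$$T=\sigma_3\Delta_3-\sigma_1\omega_2+\sigma_2\omega_1.$$

**Proposition B.4 (Effective curvature form).** *Define a quadratic form on $\mathfrak a$ by*
$$
\begin{aligned}
Q(c)={}&\frac{\omega_3T^2+2T\Lambda-3a_3\Lambda^2}{4+3m_3}+(w_1-w_2)\Lambda\\
&-\Delta_3\sum_{e=1}^3\Big[\Delta_e\big(\omega_e\sigma_e^2-\tfrac12\omega_e''\big)+\sigma_e\beta_e\Big].
\end{aligned} \tag{15}
$$
*Let $Y_\varepsilon=X_K$ with $K=\varepsilon(A_1+\sqrt2A_2)$. If $Q$ has at least $r_+$ positive and $r_-$ negative eigenvalues, then $\dim E_\pm(Y_\varepsilon)\ge\binom n2+r_\pm$ for all small $\varepsilon>0$.*

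*Proof.* Along the geodesic with initial velocity $Y_\varepsilon$, take $J=J_c=C[c]+W$ with $v(0)=0$. Then $J_c$ is linear in $c$, and $J_c(0)=c+O(\varepsilon)$.

*Step 1: the reduced equations.* By sign symmetry, $K$, $W$ and $\Omega$ remain in $\operatorname{span}\{A_1,A_2,A_3\}$. There $[A_1,A_2]=-A_3/\sqrt2$, and cyclically. Note that $\beta_3=w_1\omega_2-w_2\omega_1-w_3\Delta_3$. The equations for $K$ and $W$ therefore become
$$
\sqrt2\,\dot K_3=\Delta_3K_1K_2+O_3,\qquad
\sqrt2\,\dot v_3=\omega_2v_1K_2-\omega_1v_2K_1+\beta_3K_1K_2+O_3,
$$
together with their cyclic permutations.

At $t=0$ and modulo $O(\varepsilon^3)$, we get $\dot K_3=\varepsilon^2\Delta_3$ and $\dot v_3=\varepsilon^2\beta_3$, while the other first derivatives vanish. Differentiating again gives, modulo $O(\varepsilon^5)$,
$$
\begin{aligned}
(K_e^2)^{\cdot\cdot}&=2\varepsilon^4\Delta_3\Delta_e, &
(K_1v_1)^{\cdot\cdot}&=\varepsilon^4(\Delta_3\beta_1-\omega_2\beta_3),\\
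(v_3^2)^{\cdot\cdot}&=2\varepsilon^4\beta_3^2, &
(K_2v_2)^{\cdot\cdot}&=\varepsilon^4(\Delta_3\beta_2+\omega_1\beta_3),\\
(v_1^2)^{\cdot\cdot}&=(v_2^2)^{\cdot\cdot}=0, &
(K_3v_3)^{\cdot\cdot}&=2\varepsilon^4\Delta_3\beta_3.
\end{aligned}
$$
By (11), $\frac12\frac{d^2}{dt^2}G(J,J)=\varepsilon^4\Gamma+O(\varepsilon^5)$ at $t=0$, where
$$
\Gamma=a_3\beta_3^2+\beta_3T+\Delta_3\sum_{e=1}^3\Big[\Delta_e\big(\omega_e\sigma_e^2-\tfrac12\omega_e''\big)+\sigma_e\beta_e\Big].
$$

*Step 2: the first covariant derivative.* By (13), $\mathcal DJ(0)=\varepsilon^2\zeta+O(\varepsilon^3)$ for some $\zeta\in\mathfrak g$.

Apply Lemma B.2 with $\tilde J=C[\tilde c]$. By sign symmetry, $G(J,\tilde J)$ is a constant plus $O_2$, so its time derivative is $O_3$. Hence $\zeta_{\mathfrak a}=0$.

Applying the lemma with $\tilde J=\tilde W$ gives
$$2(G\,\mathcal DJ)_{\mathfrak k}=\dot\Psi+[\Psi,\Omega]+[K,W].$$
At $t=0$, the three terms are multiples of $\varepsilon^2A_3$ modulo $O(\varepsilon^3)$. Their coefficients are $\sigma_3\Delta_3+a_3\beta_3$, $\ \sigma_2\omega_1-\sigma_1\omega_2$ and $w_1-w_2$. Therefore
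$$
\zeta=zA_3+\sum_e\zeta_eS_e,\qquad 2a_3z=a_3\beta_3+T+w_1-w_2.
$$
The coefficients $\zeta_e$ will cancel below.

*Step 3: the curvature.* By (9), the operator $\operatorname{ad}_x+N_x$ sends $S_e$ to $\frac12d_eA_e$ and $A_e$ to $-\frac12d_em_eS_e$. Apply $\mathcal D$ to (13) and use the Jacobi equation. At $t=0$,
$$
R_{Y_\varepsilon}J=-\varepsilon^2Z_c+O(\varepsilon^3),\qquad
Z_c=\tfrac12\sum_ed_e\zeta_eA_e-\tfrac12d_3m_3(\beta_3+z)S_3.
$$
The Jacobi equation also gives
$$
G(R_{Y_\varepsilon}J,J)=G(\mathcal DJ,\mathcal DJ)-\tfrac12\tfrac{d^2}{dt^2}G(J,J)=\varepsilon^4\big(G_x(\zeta,\zeta)-\Gamma\big)+O(\varepsilon^5).
$$

*Step 4: the Schur complement.* For small $\varepsilon$, the map $(c,Z)\mapsto\varepsilon^{-2}J_c(0)+Z$ is an isomorphism from $\mathfrak a\oplus(\mathfrak s\oplus\mathfrak k)$ to $\mathfrak g$. As $\varepsilon\to0$, the pullback of $G(R_{Y_\varepsilon}\cdot,\cdot)$ converges to
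$$G_x(\zeta,\zeta)-\Gamma-2G_x(Z_c,Z)+G_x(R_xZ,Z).$$
By (3), the last term is nondegenerate on $\mathfrak s\oplus\mathfrak k$, with signature $(\binom n2,\binom n2)$. Moreover,
$$G_x(R_x^{-1}Z_c,Z_c)=\sum_es_e\zeta_e^2-\frac{a_3m_3}{4+3m_3}(\beta_3+z)^2.$$
Completing the square in $Z$ leaves the following form on $\mathfrak a$:
$$
a_3z^2+\frac{a_3m_3}{4+3m_3}(\beta_3+z)^2-\Gamma. \tag{16}
$$

To simplify it, drop the subscript $3$ and put $V=w_1-w_2$. Since $a\omega=1+m$,
$$
\beta=\omega V-\Lambda,\qquad 2az=(2+m)V+T-a\Lambda,\qquad 2a(\beta+z)=(4+3m)V+T-3a\Lambda.
$$
On substitution the $V^2$ and $VT$ terms cancel, and
$$
az^2+\frac{am}{4+3m}(\beta+z)^2-a\beta^2-\beta T=\frac{\omega T^2+2T\Lambda-3a\Lambda^2}{4+3m}+V\Lambda.
$$
So (16) equals $Q$. The limiting form thus has at least $\binom n2+r_\pm$ eigenvalues of the respective signs, and these persist for small $\varepsilon$. ∎

For $p=2$, formula (15) reduces to $Q=\frac87(\sigma_1-\sigma_2)^2\ge0$, as Theorem 2.3 requires.

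### B.4 Prescribing the Signs

**Lemma B.5 (Signature of the effective form).** *Let $n\ge4$, $p\ne2$, $r_\pm\ge1$ and $r_++r_-=n-2$. On a nonempty open set of admissible $x$, the form $Q$ has at least $r_+$ positive and $r_-$ negative eigenvalues.*

*Proof.* The condition is open, so one such $x$ suffices.

*Step 1: the trace constraint.* Put $h_l=(p-1)|x_l|^{p-2}$, so that $u_l'=h_lc_l$. Since $\nu''=0$, all the $u_l''$ have a common value $u''$, and
$$u''=h_lx_l''+(p-2)h_l\,c_l^2/x_l.$$
The constraint $\sum_lx_l''=0$ gives
$$u''=\frac{p-2}{\sum_lh_l^{-1}}\sum_{l=1}^n\frac{c_l^2}{x_l}.$$

Regard $\omega_1,\omega_2,\omega_3$ as functions of $(u_1,u_2,u_3)$. Put $\partial=\partial_{u_1}+\partial_{u_2}+\partial_{u_3}$ and $M=\sum_e\Delta_e\,\partial\omega_e$. Then $\omega_e''=D^2\omega_e(u',u')+u''\,\partial\omega_e$, so
$$
Q(c)=Q_0(c_1,c_2,c_3)+\kappa\sum_{l=1}^n\frac{c_l^2}{x_l},\qquad \kappa=\frac{(p-2)\Delta_3M}{2\sum_lh_l^{-1}}. \tag{17}
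$$
Here $Q_0$ is (15) with $\omega_e''$ replaced by $D^2\omega_e(u',u')$.

*Step 2: the first three entries.* Let $q=p/(p-1)$ and $\gamma=q(q-2)/2\ne0$. For positive $u_i,u_j$ with mean $\bar u$,
$$
\omega_{ij}=2\,\frac{u_i^q-u_j^q}{u_i^2-u_j^2}=q\bar u^{q-2}+\frac{q(q-1)(q-2)}{24}\bar u^{q-4}\delta_{ij}^2+O(\delta_{ij}^4).
$$
Take $u_i=\rho+\theta\alpha_i$ for $i\le3$, where the $\alpha_i$ are distinct and sum to zero. Then $\partial$ acts as $\partial/\partial\rho$. The edge $e$ opposite to the vertex $e$ has $\bar u=\rho-\theta\alpha_e/2$ and $\delta_e^2=\theta^2(2|\alpha|^2-3\alpha_e^2)$. Hence
$$\omega_e=\omega_*(\rho,\theta)-\gamma\rho^{q-3}\theta\alpha_e-\tfrac12\gamma\rho^{q-4}\theta^2\alpha_e^2+O(\theta^3),$$
where $\omega_*$ does not depend on $e$ and the remainder is analytic in $(\rho,\theta)$.

The pairing $\{f,g\}=\sum_{\rm cyc}(f_3-f_2)g_1$ is alternating and annihilates constant triples. We have $M=\{\omega,\partial\omega\}$. It follows that
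$$
\begin{aligned}
\Delta_3&=\gamma\rho^{q-3}(\alpha_1-\alpha_2)\,\theta+O(\theta^2),\\
M&=-\tfrac12\gamma^2\rho^{2q-8}(\alpha_1-\alpha_2)(\alpha_2-\alpha_3)(\alpha_3-\alpha_1)\,\theta^3+O(\theta^4).
\end{aligned} \tag{18}
$$
Choose $\alpha=(-1,0,1)$ if $\gamma>0$, and $\alpha=(-1,1,0)$ if $\gamma<0$. Set $\rho=1$. In both cases,
$$\Delta_3M=C_0\theta^4+O(\theta^5),\qquad C_0>0.$$
For small $\theta>0$, the coefficient $\kappa$ therefore has the sign of $p-2$.

*Step 3: the remaining entries.* Choose distinct $x_4^0,\dots,x_n^0\notin\{0,1\}$ with sum $-3$. Let exactly $k$ of them be negative, where $k=r_-$ if $p>2$ and $k=r_+$ if $p<2$. This is possible because $1\le k\le n-3$. Put $x_l=x_l^0(x_1+x_2+x_3)/3$ for $l\ge4$. Then $x$ is admissible for small $\theta>0$.

We have $\mathfrak a=\mathfrak a_1\oplus\mathfrak a_2$, where
$$
\mathfrak a_1=\{c\in\mathfrak a:(c_4,\dots,c_n)\in\mathbb R(x_4,\dots,x_n)\},\qquad \mathfrak a_2=\{c\in\mathfrak a:c_1=c_2=c_3=0\}.
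$$
These spaces are $Q$-orthogonal by (17).

On $\mathbb R^{n-3}$, the form $\sum_{l\ge4}c_l^2/x_l$ has signature $(n-3-k,k)$. The vector $(x_4,\dots,x_n)$ is negative for it, and its orthogonal complement is $\mathfrak a_2$. The restriction to $\mathfrak a_2$ thus has signature $(n-3-k,k-1)$. By the choice of $k$, the form $Q|_{\mathfrak a_2}$ has signature $(r_+-1,r_--1)$.

*Step 4: both signs occur on $\mathfrak a_1$.* The numbers $(u_1',u_2',u_3')$ are linear coordinates on $\mathfrak a_1$.

First take $(u_1',u_2',u_3')=(1,1,1)$. Then $\sigma_e=0$, $T=0$, $\Lambda=M$ and $w_1-w_2=-\partial\Delta_3$. Also $\sum_e\Delta_e\partial^2\omega_e=\partial M$, because the pairing is alternating. By (18),
$$
Q_0=-\frac{3a_3M^2}{4+3m_3}-M\,\partial\Delta_3+\tfrac12\Delta_3\,\partial M
=\big(-(q-3)+(q-4)\big)C_0\theta^4+O(\theta^5).
$$
For this vector, $c=x/(p-1)+O(\theta)$. Since $\operatorname{tr}x=0$, we get $\sum_lc_l^2/x_l=O(\theta)$. As $\kappa=O(\theta^4)$,
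$$Q(c)=-C_0\theta^4+O(\theta^5)<0.$$

Next take $u_i'=\theta\alpha_i^2$ for $i\le3$, so that $\sigma_e=-\alpha_e$. As $\theta\to0$, we have $\omega_e\to q$ and $m_3\to1/(p-1)$, while $\Delta_e,\omega_e',\omega_e'',\Lambda\to0$. Hence
$$Q(c)\longrightarrow\frac{q^3(\alpha_1-\alpha_2)^2}{4+3/(p-1)}>0.$$
Together with Step 3, this proves the lemma. ∎

### B.5 Coupling of All Curvature Modes

**Lemma B.6 (Coupling near a generic diagonal flagpole).** *Let $n\ge3$ and $1<p<\infty$. There is an open dense set of admissible $x$, each of which has a neighbourhood in $\mathfrak g$ on which $\mathcal N_+(Y)=\mathcal N_-(Y)=\{0\}$.*

*Proof.* Write $\mathcal T(U,V)=\mathcal R^x(U,V)x$.

*Step 1: components of $\mathcal T$.* Since $\eta$ vanishes on symmetric matrices, $\nabla_UV=\frac12[U,V]$ at $x$ for symmetric $U,V$. For $c\in\mathfrak a$, equation (8) gives $\nabla_cA_e=-\frac12(m_ed_e)'S_e$. From (6) and (9),
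$$
\mathcal T(c,A_e)=-\tfrac14m_ed_ed_e'A_e,\qquad \mathcal T(c,S_e)=\tfrac14d_e\ell_e(c)S_e, \tag{19}
$$
where $\ell_e(c)=(4+3m_e)d_e'+d_em_e'$.

In the adapted frame, $-\eta(X_K)=\frac d{dt}X_K+[X_K,\Omega]$. Take skew parts and use (10) and $\dot K=[\Omega,K]$. Since $D\eta_x$ takes values in $\mathfrak s$, the quadratic terms give
$$
\tfrac12D^2\eta_x(Z,Z)_{\mathfrak k}=G_x^{-1}[G_xZ,\Omega_Z]-[Z,\Omega_Z],\qquad \Omega_Z=\sum_e(1+m_e)Z_eA_e,
$$
for all $Z=\sum_eZ_eA_e\in\mathfrak k$.

For distinct $i,j,l$, we have
$$[A_{ij},A_{jl}]=[S_{ij},S_{jl}]=A_{il}/\sqrt2,\qquad [A_{ij},S_{jl}]=S_{il}/\sqrt2.$$
Polarization gives $\langle\nabla_{A_{ij}}A_{jl},A_{il}\rangle=(1+\chi)/(2\sqrt2)$, where
$$\chi=m_{ij}-m_{jl}+\frac{a_{ij}(1+m_{jl})-a_{jl}(1+m_{ij})}{a_{il}}.$$
Substituting in (6), we obtain
$$
\begin{aligned}
\tau_{ijl}:=4\sqrt2\,\langle\mathcal T(A_{ij},S_{jl}),A_{il}\rangle
&=-d_{jl}(1+\chi)-d_{ij}(2+m_{ij})+2d_{il}\\
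&=d_{jl}(1-\chi)-m_{ij}d_{ij}.
\end{aligned} \tag{20}
$$

*Step 2: generic nonvanishing.* Fixing the signs of all $x_i$ defines a convex open chamber in $\mathfrak a$. The expressions $\ell_e$ and $\tau_{ijl}$ are analytic on the whole chamber, including points with repeated entries.

Consider a point of the chamber at which all positive entries are equal and all negative entries are equal. Suppose $\ell_e(c)=0$ for all $e$. The edges joining entries of equal sign force $c$ to be constant on each of the two groups. Thus $c\in\mathbb Rx$. On any other edge, $\ell_e(x)=(4+3m_e)d_e\neq0$, because $m_e$ is homogeneous of degree zero. So $c=0$, and the $\ell_e$ span $\mathfrak a^*$ at this point.

Next, no $\tau_{ijl}$ vanishes identically on the chamber. At least one of three cases applies.

- If $x_j,x_l$ have the same sign, choose $x_j=x_l\ne x_i$. Then $\tau_{ijl}=-m_{ij}d_{ij}\ne0$.
- If $x_i,x_l$ have the same sign, choose $x_i=x_l\ne x_j$. Then $\chi=0$ and $\tau_{ijl}=-(1+m_{ij})d_{ij}\ne0$.
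- Otherwise, replacing $x$ by $-x$ if necessary, we have $x_i,x_j>0>x_l$. Let all other entries tend to zero. As $(x_i,x_j,x_l)\to(0,1,-1)$, we get $\chi\to4-2p$ and $\tau_{ijl}\to4p-5$. This settles $p\neq5/4$. For $p=5/4$, use the limit $(1,1,-2)$. There $\tau_{ijl}=3(1-\chi)$, with $\chi=(1+m_{jl})(a_{jl}^{-1}-1)$ and $a_{jl}=2^{1/4}-1<\frac12$. So $\chi>1$.

By analyticity, there is an open dense set of admissible $x$ at which the $\ell_e$ span $\mathfrak a^*$ and all $\tau_{ijl}$ are nonzero. Fix such an $x$.

*Step 3: nondegeneracy at $x$.* We claim that
$$
\begin{aligned}
U\in\mathfrak a\oplus\mathfrak k,\quad \mathcal T(U,\mathfrak s)=0\ &\Longrightarrow\ U=0,\\
U\in\mathfrak a\oplus\mathfrak s,\quad \mathcal T(U,\mathfrak k)=0\ &\Longrightarrow\ U=0.
\end{aligned} \tag{21}
$$
By sign symmetry, the component of $\mathcal T(U,S_e)$ or $\mathcal T(U,A_e)$ in $\operatorname{span}\{A_e,S_e\}$ depends only on $U_{\mathfrak a}$. So (19) gives $U_{\mathfrak a}=0$ in both cases.

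The same symmetry shows that the $A_{il}$-component of $\mathcal T(U,S_{jl})$ depends only on the $ij$-block of $U$. Likewise, that of $\mathcal T(A_{ij},U)$ depends only on the $jl$-block. Since $n\ge3$ and all $\tau_{ijl}\ne0$, every remaining coefficient of $U$ vanishes.

*Step 4: nearby flagpoles.* Suppose $Y_k\to x$ and $U_k\in\mathcal N_+(Y_k)$ are unit vectors. Pass to a subsequence with $U_k\to U\neq0$.

Let $P_k$ be the spectral projection of $R_{Y_k}$ for the eigenvalues that converge to negative eigenvalues of $R_x$. By (3), $P_k$ converges to the projection onto $\mathfrak s$ along $\mathfrak a\oplus\mathfrak k$. Since $P_kU_k=0$, we have $U\in\mathfrak a\oplus\mathfrak k$.

For $S\in\mathfrak s$, the vector $P_kS$ lies in $E_-(Y_k)$, so $\mathcal R^{Y_k}(U_k,P_kS)Y_k=0$. In the limit, $\mathcal T(U,S)=0$, which contradicts (21). Exchanging $\mathfrak s$ and $\mathfrak k$ gives the same conclusion for $\mathcal N_-$. ∎

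**Lemma B.7 (The case $n=2$).** *For every $1<p<\infty$, the space $\mathbb{SL}_p(2)$ has a regular flagpole with $\mathcal C_{\rm cpl}(Y)=1$.*

*Proof.* Put $\mathsf H=\frac12\operatorname{diag}(1,-1)$, $\mathsf A=A_{12}/\sqrt2$ and $\mathsf S=S_{12}/\sqrt2$. Then
$$[\mathsf H,\mathsf A]=\mathsf S,\qquad[\mathsf H,\mathsf S]=\mathsf A,\qquad[\mathsf A,\mathsf S]=\mathsf H.$$
Let $Y=r(\mathsf H+\lambda\mathsf A)$ with $r>0$ and $|\lambda|<1$. Its singular values are $r(1\pm\lambda)/2$. Its momentum is therefore a positive multiple of $\mathsf H+f\mathsf A$, where
$$f=\tanh\big((p-1)\operatorname{artanh}\lambda\big).$$
Equation (4) gives $\eta(Y)=[\Omega,Y]$ with $\Omega=r(\lambda+f)\mathsf A$.

Let $U=\mathsf A-f\mathsf H$ and $\varphi=(1+\lambda f)f_\lambda>0$. Then $D_Ur=-f$ and $D_U\lambda=(1+\lambda f)/r$. The operators in Lemma B.1 satisfy
$$
\mathcal A\mathsf S=rU,\qquad \mathcal AU=r(1-f^2)\mathsf S,\qquad \mathcal B\mathsf S=0,\qquad \mathcal BU=[D_U\Omega,Y]=-r(1-f^2+\varphi)\mathsf S.
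$$
The third identity follows from equivariance, since $[\mathsf A,Y]=-r\mathsf S$. Hence
$$R_YU=\tfrac14r^2\varphi\,U,\qquad R_Y\mathsf S=-r^2\big(1-f^2+\tfrac34\varphi\big)\mathsf S.$$
So $E_+(Y)=\mathbb RU$ and $E_-(Y)=\mathbb R\mathsf S$.

Equivariance also gives $D_{\mathsf S}R=-r^{-1}[\operatorname{ad}_{\mathsf A},R_Y]$. Thus
$$
\begin{aligned}
(D_{\mathsf S}R)U&=-rf(1-f^2+\varphi)\mathsf S,\\
(D_UR)\mathsf S&=r\big[2f(1-f^2)+\tfrac72f\varphi-\tfrac34(1+\lambda f)\varphi_\lambda\big]\mathsf S.
\end{aligned}
$$
By (7),
$$\mathcal R^Y(U,\mathsf S)Y=-\tfrac r4\big[4f(1-f^2)+6f\varphi-(1+\lambda f)\varphi_\lambda\big]\mathsf S.$$
With $m=p-1$, we have $f=m\lambda+O(\lambda^3)$ and $\varphi=m+(m+m^2-m^3)\lambda^2+O(\lambda^4)$. The bracket equals $2(p-1)p^2\lambda+O(\lambda^3)$. It is nonzero for small $\lambda\ne0$, and then $\mathcal N_\pm(Y)=\{0\}$. ∎

### B.6 Proof of the Exact Capacities

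**Proof of Theorem 2.2.** Choose $x$ in the intersection of the open set of Lemma B.5 and the open dense set of Lemma B.6. For small $\varepsilon>0$, Proposition B.4 gives
$$\dim E_\pm(Y_\varepsilon)\ge\binom n2+r_\pm.$$
These inequalities persist on a neighbourhood of $Y_\varepsilon$. Their right sides sum to $n^2-2$, so both are equalities there.

Since $Y_\varepsilon\to x$, we may take this neighbourhood inside the one given by Lemma B.6. Then $\mathcal N_\pm=\{0\}$ throughout it. Left translation carries the conclusion to every point. ∎

**Proof of Corollary 2.4.** We always have $\mathcal C^{\rm cpl}_{\mathbb{SL}}\le\mathcal C^{\rm mix}_{\mathbb{SL}}\le\mathcal C_{\max}(n)$. For $n=2$, Lemma B.7 attains $\mathcal C_{\max}(2)=1=\binom22$.

For $n\ge3$, take $x$ as in Lemma B.6. By (3), $E_+(x)=\mathfrak k$ and $E_-(x)=\mathfrak s$, so $\mathcal C_{\rm cpl}(x)=\binom n2$. This settles $n=3$, since $\mathcal C_{\max}(3)=3$. Together with Theorem 2.3, it also settles $p=2$.

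Finally, let $n\ge4$ and $p\ne2$. Theorem 2.2 with $r_+=\lfloor(n-2)/2\rfloor$ and $r_-=\lceil(n-2)/2\rceil$ gives
$$
\mathcal C^{\rm cpl}_{\mathbb{SL}}(n,p)\ge\binom n2+\Big\lfloor\frac{n-2}2\Big\rfloor=\Big\lfloor\frac{n^2-2}2\Big\rfloor=\mathcal C_{\max}(n).\qquad∎
$$
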